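# How Many Levels Does Curriculum Adversarial Training Need? A Tight Worst-Case Answer from an Online Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Curriculum adversarial training exposes a model to attacks of graded strength. We determine what this grading is worth in the worst case over learners. We consider exact $\ell_2$ attacks of radius $\delta$ in $\mathbb R^d$, robustly realizable classes of bounded VC dimension, and bounded losses whose Lipschitz constant is a fixed, sufficiently large multiple of $1/\delta$. The learner may return any model that fits the examples generated so far. With $m$ levels of attack strength, the number of examples necessary and sufficient for the averaged model to reach adversarial error $1/4$ is $\exp(\Theta(d/m))$, up to a factor polynomial in $m$. Conventional adversarial training therefore needs exponentially many examples, and order $d/\log d$ levels are necessary and sufficient for a polynomial bound. For Gaussian-smoothed models and data, we also prove that a penalized curriculum has dimension-free Wasserstein drift. This yields a dimension-free error bound without realizability.

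## 1 Introduction

Adversarial training alternates between attacking a model and fitting the resulting examples (Madry et al. 2018). Its conventional form always uses the strongest available attack. Curriculum methods also use weaker attacks and raise their strength over time, often with better results (Cai, Liu, and Song 2018; Wang et al. 2019; Zhang et al. 2020). The min-max objective involves only the strongest attack, so it does not explain why the weaker ones help.

Shi and Liu (2024) approach this question by viewing training as an online process. They bound the adversarial error by the per-iteration training objectives, the Wasserstein drift of the adversarial distributions, and complexity terms. An approximate calculation and experiments then suggest that curricula reduce the drift. Their analysis leaves open whether a curriculum achieves anything that conventional training cannot, and how fine it must be.

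We answer both questions for learners about which we know only that they fit the examples they are given. Like Shi and Liu, we assume bounded Lipschitz losses and an attacker that solves its maximization exactly. The strength of an attack is the distance it may travel from a possibly random start in the inner half of the perturbation ball. In the first two results, the class is robustly realizable and has bounded VC dimension, perturbations are Euclidean, and the Lipschitz constant is a fixed, sufficiently large multiple of $1/\delta$.

1. **A tight law.** With $m$ levels, $\exp(\Theta(d/m))$ examples are necessary and sufficient for the averaged model to reach adversarial error $1/4$, up to a factor polynomial in $m$ (Theorem 4.7). The upper bound is attained by a curriculum that unlocks one level at a time and keeps the earlier levels in each batch, as Cai, Liu, and Song do.
2. **Optimality of the design.** With $m=d$, this curriculum uses $O(d)$ iterations, which is optimal up to a logarithm among procedures of polynomial size (Proposition 4.9). An increasing schedule that drops the earlier levels needs exponentially many examples (Corollary 4.8).
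3. **Provably small drift.** For Gaussian-smoothed models and data, a penalized attack of growing hardness has small Wasserstein drift along every sequence of models. The bound does not depend on the dimension (Theorem 4.10).

The lower bounds hold in the worst case over learners, and a particular learner may do better. We count examples and iterations, not the cost of solving an attack.

## 2 Related Work

**Adversarial Training.** VC classes are robustly learnable (Montasser, Hanneke, and Srebro 2019), and bagging achieves sample complexity linear in the VC dimension (Montasser 2026; Hanneke and Shaeiri 2026). These results assume an oracle for robust empirical risk minimization, which is what the attack-and-fit loop is meant to supply. Reductions to weaker oracles reweight the whole perturbation set (Montasser, Hanneke, and Srebro 2020) or use an online learner for the class (Montasser, Hanneke, and Srebro 2021).

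The closest lower bound is due to Charles et al. (2019). They show that conventional adversarial training of linear classifiers with an arbitrary empirical risk minimizer can take exponentially many iterations. The exponential cost of a single level is thus known in that setting. Our contribution is the dependence on the number of levels, in both directions.

Wang et al. (2019) and Sinha, Namkoong, and Duchi (2018) prove convergence to stationary points under strong concavity assumptions on the inner problem. Section 4.3 uses the penalized attack of the latter work, whose transport geometry is studied by Abdollahpoorrostam et al. (2026). It applies this attack to the smoothed models of Cohen, Rosenfeld, and Kolter (2019) and Salman et al. (2019).

**Online Learning.** Our upper bounds build on the be-the-leader argument of Kalai and Vempala (2005). Agarwal, Gonen, and Hazan (2019) and Suggala and Netrapalli (2020) extend it to nonconvex Lipschitz losses. Their results already give iteration bounds polynomial in $d$ when a random linear term may be added to the attacker's objective. We show that unmodified attacks of graded strength supply such a perturbation implicitly, and we find the price of having only $m$ grades. Proposition 4.1 uses a Gaussian perturbation argument of a kind familiar from Abernethy et al. (2014) and Chatterjee (2014).

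## 3 Preliminaries

### 3.1 Learning Framework

Let $P$ be a distribution on $\mathbb R^d\times\mathcal Y$, and let $\|\cdot\|$ be the Euclidean norm. For $h\in\mathcal H$, write $g_h(x,y)=\ell(h(x),y)$. We assume that $g_h$ takes values in $[0,1]$ and is $G$-Lipschitz in $x$. No convexity is assumed, and we adopt the usual measurability conventions.

Perturbations lie in a nonempty compact set $U\subseteq B_\delta=\{u:\|u\|\le\delta\}$. The standard and adversarial errors are

$$\epsilon_Q(h)=\mathbb E_Q\,g_h(x,y),\qquad \epsilon^{adv}_P(h)=\mathbb E_P\max_{u\in U}g_h(x+u,y).$$

A problem is *realizable* if some $h\in\mathcal H$ has $\epsilon_P^{adv}(h)=0$. We write $V\ge1$ for an upper bound on the VC dimension of the sets $\{g_h>0\}$, $h\in\mathcal H$.

For iterates $h_1,h_2,\dots$, put $g_t=g_{h_t}$. The *averaged model* $\bar h_t$ answers each input with a uniformly random one of $h_1,\dots,h_t$, so its loss is $\bar g_t=\frac1t\sum_{s\le t}g_s$. If the loss dominates the 0-1 loss, the adversarial 0-1 error of the majority vote is at most $2\epsilon_P^{adv}(\bar h_t)$.

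### 3.2 Curriculum Adversarial Training

**Definition 3.1. (Graded Attack).** Given a start $\xi$ and a level $\rho\in[0,\infty]$, the attack on $(x,y)$ returns $(x+u,y)$, where $u$ maximizes the loss of the attacked model over

$$U_\rho(\xi)=\{u\in U:\|u-\xi\|^2\le \operatorname{dist}(\xi,U)^2+\rho^2\}.$$

Ties are broken by an arbitrary fixed rule depending on the attacked loss and on $(x,y,\xi,\rho)$.

When $\xi\in U$, the attack may travel a distance $\rho$ from its start. This idealizes projected gradient ascent with a limited number of steps. Taking $\xi=0$ gives a constraint on the radius, and taking $\rho=\infty$ gives the conventional attack.

**Definition 3.2. (Curriculum).** A curriculum fixes in advance integers $n,T$, a distribution of starts on $B_{\delta/2}$, and finite sets of levels $\mathcal R_1,\dots,\mathcal R_T$. It also fixes whether $h_t$ or $\bar h_t$ is attacked. Iteration $t$ has two steps.

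1) An *interpolating learner* outputs any $h_t\in\mathcal H$ with zero loss on all stored examples.

2) We draw $n$ fresh examples with independent starts. Each is stored together with its attacks at all levels in $\mathcal R_t$.

The output is $\bar h_T$. The *budget* $N=n\sum_t(1+|\mathcal R_t|)$ is the total number of stored examples. The curriculum has *$m$ levels* if it uses at most $m$ distinct positive levels.

Conventional adversarial training has one level. Our upper bound uses the following schedule.

**Definition 3.3. (Square-Root Curriculum).** Fix $m$ and an integer lesson length $\lambda$. Draw the start from $\mathcal N(0,\frac{\delta^2}{16d}I)$, and replace it by $0$ if its norm exceeds $\delta/2$. In iteration $t$, attack $\bar h_t$ at the levels

$$\rho_k=\tfrac32\delta\sqrt{k/m},\qquad 0\le k\le\min\{m,\lfloor t/\lambda\rfloor\}.$$

We call these indices $k$ *active* at time $t$, and we write $P_{t,k}$ for the distribution of the resulting examples.

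### 3.3 Wasserstein Distance

We use the label-preserving Wasserstein distance in dual form:

$$W_1(Q,Q')=\sup_\varphi\,(\mathbb E_Q\varphi-\mathbb E_{Q'}\varphi).$$

The supremum is over bounded functions $\varphi(x,y)$ that are 1-Lipschitz in $x$.

## 4 Theoretical Analysis for Curriculum Adversarial Training

The analysis has three parts. We first bound the error of the square-root curriculum. We then prove a matching lower bound. Finally, we study the drift of the adversarial distributions for smoothed models. All proofs are in the Appendix.

### 4.1 Error Bound for a Curriculum with $m$ Levels

The perturbation set can contain $e^{\Omega(d)}$ well-separated vulnerabilities, and a learner may repair them one at a time. The next proposition shows that a random start leaves far fewer of them competitive.

**Proposition 4.1.** *Let $f:U\to\mathbb R$ be continuous and let $\xi\sim\mathcal N(0,\frac{\delta^2}{16d}I)$. For $q>0$, let $S_q(\xi)$ be the set of $u\in U$ at which $f(u)+\langle\xi,u\rangle$ is within $q$ of its maximum. For any $\theta>0$ and $\gamma\in(0,1)$, with probability at least $1-\gamma$, every $\theta$-separated subset of $S_q(\xi)$ has at most*

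$$\exp\left(\frac{C_0\,qd}{\gamma\theta^2}\right)$$

*elements, where $C_0$ is an absolute constant.*

For the square-root curriculum, the relevant slack is the spacing $q=\rho_{k+1}^2-\rho_k^2=9\delta^2/(4m)$. This is the source of the exponent $d/m$.

**Theorem 4.2. (Error Bound).** *There is an absolute constant $C$ such that the following holds. Let $\gamma\in(0,1)$, let*

$$\lambda\ge\frac1\gamma\exp\left(\frac{C(G\delta)^2}{\gamma^3}\cdot\frac dm\right),\tag{1}$$

*and let $T$ be a multiple of $\lambda$. Consider any $P$ and any sequence $h_1,\dots,h_T\in\mathcal H$, with $P_{s,k}$ as in Definition 3.3. Suppose that $\epsilon_{P_{s,k}}(h_t)\le\eta$ whenever $s<t<s+\lambda$ and $k$ is active at time $s$. Then*

$$\epsilon^{adv}_P(\bar h_T)\le \lambda(m+1)\eta+\frac{\lambda m}{T}+3\gamma+e^{-d/2}.\tag{2}$$

**Remark 4.3.** The hypothesis concerns only standard errors on distributions that were fixed before $h_t$ was trained. The conclusion concerns the worst case over all of $U$. The proof follows the level that maximizes the cumulative loss minus $\lambda k$. The example at this level is approximately a perturbed leader, and it is always in the batch. The penalty $\lambda k$ appears only in the analysis.

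Because only standard errors are involved, the ordinary VC dimension controls the sample size.

**Corollary 4.4.** *Consider a realizable problem and any interpolating learner. Let $\gamma,\alpha\in(0,1)$. Run the square-root curriculum with the least integer $\lambda$ satisfying (1), with $T=\lambda\lceil m/\gamma\rceil$, and with $n\ge C'T(V\log T+\log\frac1\alpha)$ for an absolute constant $C'$. With probability at least $1-\alpha$,*

$$\epsilon_P^{adv}(\bar h_T)\le6\gamma+e^{-d/2}.$$

### 4.2 A Matching Lower Bound

In this subsection, $U=B_\delta$. We show that a curriculum can fail whenever it covers a band of levels too sparsely.

**Theorem 4.5. (Lower Bound).** *Let $0<b\le\delta/2$ and $m\ge1$. Consider any curriculum with budget $N\le\frac19e^{d/(32m)}$. Let $I$ be a nonempty interval of iterations during which it uses at most $m$ distinct levels from $(b/2,b)$. For every distribution of $x$, there are a realizable problem with that marginal, with $G=8/b$ and $V=1$, and an interpolating learner such that, with probability at least $0.9$,*

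$$\epsilon_P^{adv}(\bar h_T)\ge0.8\,\frac{|I|}{T}\qquad\text{and}\qquad\epsilon_P^{adv}(h_t)\ge0.8\ \text{ for all }t\in I.$$

**Remark 4.6.** The construction scatters bumps of high loss and divides them into groups of slightly different heights. Each bump has a staircase profile, with one flat step per level. Every attack that reaches a bump is drawn to the tallest remaining group. The learner removes that group and changes nothing else.

The two bounds combine into our main result. Fix $K\ge16$ and $V\ge1$. Let $N^*(d,m)$ be the least budget of an $m$-level curriculum that achieves $\epsilon_P^{adv}(\bar h_T)\le1/4$ with probability at least $1/2$. The guarantee must hold for every realizable problem with $G\delta\le K$ and VC dimension at most $V$, and for every interpolating learner.

**Theorem 4.7. (Cost of an $m$-Level Curriculum).** *For $U=B_\delta$, $d\ge6$ and $m\ge1$,*

$$\frac19\exp\left(\frac{d}{32m}\right)\le N^*(d,m)\le C_1Vm^3\log(2m)\exp\left(\frac{C_1K^2d}{m}\right),$$

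*where $C_1$ is an absolute constant. In particular, for fixed $K$ and $V$, a budget polynomial in $d$ is achievable if and only if $m=\Omega(d/\log d)$.*

Cai, Liu, and Song (2018) observed that their curriculum forgets weak attacks unless these stay in the batch. In the worst case, this mixing is necessary however slowly the strength grows.

**Corollary 4.8.** *Suppose that $\mathcal R_t=\{r_t\}$ with $r_1\le\dots\le r_T$, and that $N\le\frac19e^{d/32}$. There are a realizable problem with $G\delta\le32$ and $V=1$, and an interpolating learner, such that $\epsilon_P^{adv}(\bar h_T)\ge0.4$ with probability at least $0.9$.*

For fixed $G\delta$ and $\gamma$, Corollary 4.4 with $m=d$ uses $T=O(d)$ iterations. Any way of generating polynomially many examples needs $\Omega(d/\log d)$ iterations.

**Proposition 4.9.** *Consider any procedure that sees $h_1,\dots,h_t$, but not $\mathcal H$, and then stores arbitrary correctly labeled points, at most $N$ in total. If $(10N)^{T-1}\le2^d$, there are a realizable problem with $G\delta=4$ and $V=1$, and an interpolating learner, such that $\epsilon_P^{adv}(\bar h_T)=1$ with probability at least $0.9$.*

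These results show that the levels must be numerous and mixed, and that they may be unlocked gradually. They do not show that gradual unlocking is better than mixing all levels from the first iteration.

### 4.3 Drift of the Adversarial Distributions

Proposition 4.9 rules out a dimension-free bound for general Lipschitz models. Such a bound becomes possible under smoothing. In this subsection, $U\subseteq B_\delta$ is a convex body containing $0$, and we make two assumptions, with $\zeta\sim\mathcal N(0,I)$.

- **Smoothed models.** Each loss has the form $g_h(x,y)=\mathbb E\,\tilde g_h(x+\sigma\zeta,y)$ for an arbitrary measurable $\tilde g_h$ with values in $[0,1]$.
- **Smoothed data.** $P$ is the law of $(x_0+\sigma\zeta,y)$, where $(x_0,y)$ has an arbitrary distribution and is independent of $\zeta$.

The noise in the data now plays the role of the random start. We use a penalized attack whose hardness $\beta t$ grows with time:

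$$u_t(x,y)\in\arg\max_{u\in U}\left\{\bar g_t(x+u,y)-\frac{\|u\|^2}{2\beta t}\right\}.\tag{3}$$

It satisfies $\|u_t\|\le\sqrt{2\beta t}$, so the permitted radius again grows as a square root. Let $P_t$ be the law of $(x+u_t,y)$, and let $P_0=P$.

**Theorem 4.10. (Dimension-Free Drift).** *Assume smoothed models and data. Let $R=\delta/\sigma\ge1$ and $\beta=\sigma^2R^{1/3}T^{-2/3}$. For every sequence $h_1,\dots,h_T$ and every $t\le T$, the attack (3) satisfies*

$$W_1(P_{t-1},P_t)\le4\sigma R^{5/3}T^{-1/3}.\tag{4}$$

*Moreover,*

$$\epsilon^{adv}_P(\bar h_T)\le\frac1T\sum_{t=1}^T\epsilon_{P_{t-1}}(h_t)+3R^{5/3}T^{-1/3}.\tag{5}$$

*In particular, if each $h_t$ minimizes $\epsilon_{P_{t-1}}$ over $\mathcal H$ to within $\eta$, then*

$$\epsilon^{adv}_P(\bar h_T)\le\inf_{h\in\mathcal H}\epsilon_P^{adv}(h)+\eta+3R^{5/3}T^{-1/3}.$$

**Remark 4.11.** Smoothing and averaging alone do not give (4). Let $U=B_\delta$, and let $p(x)$ be the smoothed indicator of $\{\langle x,e_1\rangle>0\}$. For the losses $p/2,\,1-p,\,p,\,1-p,\dots$, the cumulative loss is a constant plus or minus $p/2$, with alternating sign. The conventional attack on $\bar h_t$ then alternates between $\delta e_1$ and $-\delta e_1$, so its drift is $2\delta$ forever.

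**Comparison with Previous Work.** The bounds of Shi and Liu (2024) concern the last iterate and contain the drift as a term to be measured. Bound (5) concerns the averaged model and has the population version of the same leading term, with the drift bounded in advance. The regret bound of Suggala and Netrapalli (2020) for general Lipschitz losses decays as $T^{-1/2}$ but grows polynomially with $d$. Under smoothing, (5) decays more slowly in $T$ and does not involve $d$. It also requires no concavity of the inner problem.

## 5 Conclusion

For exact Euclidean attacks, Lipschitz losses, realizable classes and worst-case interpolating learners, a curriculum with $m$ levels divides the exponent of the cost of adversarial training by $m$, and this is tight up to constant factors. For smoothed models and data, a penalized curriculum has dimension-free Wasserstein drift. Extending these guarantees to local attacks and to the last iterate of gradient descent remains open.

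## Appendix A: Proofs for Section 4.1

Throughout the appendices, $\zeta$ is a standard Gaussian vector independent of everything else.

### A.1 Proof of Proposition 4.1

Let $w(S)=\mathbb E\sup_{u\in S}\langle\zeta,u\rangle$. Sudakov's inequality (Wainwright 2019, Chapter 5) states that a $\theta$-separated subset of $S$ has at most $\exp(c\,w(S)^2/\theta^2)$ elements, for an absolute constant $c$. It therefore suffices to prove

$$\Pr\left[w(S_q(\xi))\ge W\right]\le 8qd/W^2\tag{6}$$

and then take $W^2=8qd/\gamma$.

Put $\sigma=\delta/(4\sqrt d)$ and $F(v)=\max_{u\in U}\{f(u)+\langle v,u\rangle\}$. The function $F$ is convex and $\delta$-Lipschitz. For $a>0$, the vector $\xi+a\zeta$ has the same law as $\sqrt{1+a^2/\sigma^2}\,\xi$. Hence

$$\mathbb E[F(\xi+a\zeta)-F(\xi)]\le\frac{a^2}{2\sigma^2}\,\delta\,\mathbb E\|\xi\|\le2a^2d.$$

For fixed $\xi$, the difference $\mathbb E_\zeta F(\xi+a\zeta)-F(\xi)$ is nonnegative by Jensen's inequality. Restricting the maximum to $S_q(\xi)$ shows that it is also at least $a\,w(S_q(\xi))-q$. With $a=2q/W$, we obtain

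$$q\Pr[w(S_q(\xi))\ge W]\le8q^2d/W^2,$$

which is (6). ∎

### A.2 Proof of Theorem 4.2

Draw one example $(x,y)$ and one start $\xi$, and use them in all iterations. This coupling does not change any $P_{t,k}$. Abbreviate $g_t(x+u,y)$ to $g_t(u)$, and set

$$L_t=\sum_{s\le t}g_s,\qquad q=\frac{9\delta^2}{4m},\qquad D(u)=\|u-\xi\|^2-\operatorname{dist}(\xi,U)^2.$$

The feasible set at level $k$ is $U^k=\{u\in U:D(u)\le kq\}$. The set $U^0$ is nonempty, and $U^m=U$ because $\|u-\xi\|\le3\delta/2$. Let $u_{t,k}$ be the perturbation returned at level $k$. It maximizes $L_t$ over $U^k$.

**Step 1: the leader.** Define

$$\Psi_t=\max_{0\le k\le m}\left\{\max_{U^k}L_t-\lambda k\right\}.$$

Then $\Psi_0=0$, and $\Psi_t$ is nondecreasing. For $t\ge1$, let $k_t$ attain the maximum. Since $0\le\Psi_t\le t-\lambda k_t$, the index $k_t$ is active at time $t$. Put $u_t=u_{t,k_t}$. We have

$$\Psi_t=L_{t-1}(u_t)-\lambda k_t+g_t(u_t)\le\Psi_{t-1}+g_t(u_t).$$

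Therefore

$$\max_UL_T\le\Psi_T+\lambda m\le\sum_{t=1}^Tg_t(u_t)+\lambda m.\tag{7}$$

**Step 2: the leaders of one block lie in a small set.** Split the iterations into blocks $\{t_0+1,\dots,t_0+\lambda\}$. Fix a block, and let $H(u)=L_{t_0}(u)-\lambda D(u)/q$. Every $u\in U$ belongs to $U^{\lceil D(u)/q\rceil}$, so $\Psi_{t_0}\ge\max_UH-\lambda$. For $t$ in the block, $L_t\le L_{t_0}+\lambda$ and $D(u_t)\le k_tq$. Thus

$$H(u_t)\ge L_t(u_t)-\lambda-\lambda k_t=\Psi_t-\lambda\ge\max_UH-2\lambda.$$

Up to a term that does not depend on $u$, the function $\frac q{2\lambda}H(u)$ equals $f(u)+\langle\xi,u\rangle$, where

$$f(u)=\frac q{2\lambda}L_{t_0}(u)-\frac12\|u\|^2.$$

Hence all leaders of the block lie in $S_q(\xi)$.

The function $f$ does not depend on $\xi$. The start differs from its untruncated Gaussian version with probability $\Pr[\|\zeta\|>2\sqrt d]\le e^{-d/2}$. Apply Proposition 4.1 conditionally on $(x,y)$, with $\theta=\gamma/G$, and take $C=9C_0/4$ in (1). Outside an event of probability at most $\gamma+e^{-d/2}$, every $\theta$-separated set of leaders of the block has at most $\gamma\lambda$ elements.

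**Step 3: repeated leaders have small loss.** Call $t$ *new* if $\|u_t-u_s\|>\theta$ for all earlier $s$ in its block. The leaders at new times are $\theta$-separated. By Step 2, the expected number of new times in a block is at most $(2\gamma+e^{-d/2})\lambda$. Each contributes at most $1$ to the sum in (7).

If $t$ is not new, then $g_t(u_t)\le\gamma+g_t(u_s)$ for some earlier $s$ in the block. Consequently,

$$g_t(u_t)\le\gamma+\sum_{t_0<s<t}\ \sum_{k\text{ active at }s}g_t(u_{s,k}).$$

The right side is nonnegative. Its expectation is at most $\gamma+\lambda(m+1)\eta$, because $\mathbb E\,g_t(u_{s,k})=\epsilon_{P_{s,k}}(h_t)$. Summing over all blocks gives

$$\frac1T\,\mathbb E\sum_{t=1}^Tg_t(u_t)\le3\gamma+e^{-d/2}+\lambda(m+1)\eta.$$

Together with (7), this proves (2). ∎

### A.3 Proof of Corollary 4.4

We use the realizable VC bound of Blumer et al. (1989). Let $\eta,\alpha'\le1/2$ and $n\ge c(V\log\frac1\eta+\log\frac1{\alpha'})/\eta$, for an absolute constant $c$. With probability at least $1-\alpha'$, a sample of $n$ independent points meets every set of mass greater than $\eta$ in a family of VC dimension at most $V$.

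Conditionally on the past, the $n$ examples generated at level $k$ in iteration $s$ are independent draws from $P_{s,k}$. Apply the bound to the sets $\{g_h>0\}$, with $\eta=1/T$ and $\alpha'=\alpha/(2T^2)$. There are at most $T(m+1)\le2T^2$ pairs $(s,k)$. So, with probability at least $1-\alpha$, every later iterate satisfies $\epsilon_{P_{s,k}}(h_t)\le1/T$ for all these pairs.

Theorem 4.2 holds for every sequence of hypotheses, and hence for the realized one. The first two terms of (2) sum to at most $\lambda(2m+1)/T\le3\gamma$. ∎

## Appendix B: Proofs for Section 4.2

The constructions use a single label and hypotheses $h:\mathbb R^d\to[0,1]$ with loss $g_h=h$. Each class contains the zero function, so the problem is realizable. The sets $\{h>0\}$ are nested, so we may take $V=1$.

### B.1 Proof of Theorem 4.5

Set

$$\eta=\frac1{20N},\qquad a=b\left(1-\frac1{8m}\right),\qquad r=\frac b4.$$

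Since $T\le N$, we have $T/\eta\le20N^2\le\frac14e^{d/(16m)}$. It follows that

$$(b/a)^d\ge e^{d/(8m)}\ge16(T/\eta)^2.\tag{8}$$

**Step 1: a staircase profile.** Remove from $[0,r]$ the interval $[a-\rho,b-\rho]$ for each level $\rho\in(b/2,b)$ used during $I$. The remaining set $E$ has length $|E|\ge r-m(b-a)=b/8$. Define

$$\phi(s)=\frac{|E\cap[s,\infty)|}{|E|}.$$

This function is nonincreasing and $(8/b)$-Lipschitz. It equals $1$ for $s\le0$ and $0$ for $s\ge r$. Every level $\rho$ used during $I$ satisfies

$$\phi(a-\rho)=\phi(b-\rho)=:\phi_\rho.\tag{9}$$

For $\rho\in(b/2,b)$, this holds by construction. For $\rho\ge b$, both sides equal $1$. For $\rho\le b/2$, both equal $0$, because $a-b/2\ge3b/8>r$.

**Step 2: the hypotheses.** Let $v_s$ be the volume of a ball of radius $s$, and put $\Lambda=\eta/(2v_a)$. For $j\in I$, take independent Poisson processes $\Pi_j$ on $\mathbb R^d$ of intensity $\Lambda/T$. Their union $\Pi$ has intensity at most $\Lambda$. Delete every point that has another point of $\Pi$ within distance $2r$, and let $\Pi_j'$ be what remains of $\Pi_j$. With heights $\kappa_j=1-j/(10T^2)$, define

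$$h^{(t)}(z)=\sum_{j\in I,\ j\ge t}\kappa_j\sum_{c\in\Pi'_j}\phi(\|z-c\|),\qquad t\in I.$$

The bumps have disjoint supports, so $h^{(t)}$ takes values in $[0,1]$ and is $(8/b)$-Lipschitz. Let $\mathcal H$ consist of these functions and $0$. The learner outputs $h^{(t)}$ if $t\in I$ and $h^{(t)}$ fits the stored examples. Otherwise it outputs $0$.

**Step 3: good examples.** Put $z=x+\xi$. Call the pair $(x,\xi)$ *good* if the following four conditions hold.

- (i) No point of $\Pi$ is within distance $a$ of $z$.
- (ii) Every $\Pi_j$ has a point within distance $b$ of $z$.
- (iii) No point within distance $b$ of $z$ is deleted.
- (iv) No point of $\Pi$ is within distance $r$ of $x$.

For a fixed pair, we bound the failure probabilities over $\Pi$. Condition (i) fails with probability at most $\Lambda v_a=\eta/2$. By (8), condition (ii) fails with probability at most

$$Te^{-\Lambda v_b/T}\le Te^{-8T/\eta}\le\eta/8.$$

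Counting pairs of Poisson points shows that (iii) fails with probability at most

$$\Lambda^2v_bv_{2r}=\frac{\eta^2}4\left(\frac{2rb}{a^2}\right)^d\le\frac{\eta^2}4.$$

Condition (iv) fails with probability at most $\Lambda v_r\le\eta/7$. The four bounds sum to less than $\eta$.

Given the processes, let $p$ be the probability that a random pair is not good. Let $p'$ be the probability that some point stored before $I$ lies within distance $r$ of $\Pi$. Before $I$, the attacked loss is zero, so those points do not depend on the processes. Hence

$$\mathbb E[Np+p']\le N\eta+N\eta/7<0.1.$$

Fix locally finite realizations with $Np+p'\le0.1$. Then $p\le0.1$. Moreover, with probability at least $0.9$, all sampled pairs are good and all points stored before $I$ have zero loss under every hypothesis. We work on this event.

**Step 4: attacks hit only the current group.** We show by induction that $h_t=h^{(t)}$ for all $t\in I$. This holds at the first iteration of $I$. Suppose that it holds up to time $t$.

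The attacked loss is $\sum_{s\le t}\pi_sh_s$, where $\pi$ is a probability vector with $\pi_t\ge1/T$. Let $Z=\sum_{s\in I,\,s\le t}\pi_s\le1$, and let $\omega_j$ be the coefficient of the bumps of group $j$ in this loss. For $j\ge t$, we have $\omega_j=\kappa_jZ$. For $j<t$, we have

$$\omega_j\le Z-\pi_t\le(1-1/T)Z<\kappa_tZ.$$

Thus $\omega_t>\omega_j$ for all $j\ne t$.

Consider an attack at level $\rho$ on a good pair. Every feasible point is within distance $\rho$ of $z$. By (i) and (9), every bump $\phi(\|\cdot-c\|)$ is at most $\phi_\rho$ on the feasible set. If $\phi_\rho=0$, all hypotheses vanish at the returned point.

Suppose that $\phi_\rho>0$. Since $\|\xi\|+b\le\delta$, every point within distance $\min\{\rho,b\}$ of $z$ is feasible. By (ii) and (iii), some $c\in\Pi'_t$ is within distance $b$ of $z$. Moving toward $c$ attains loss at least $\omega_t\phi(b-\rho)=\omega_t\phi_\rho$. Bumps of other groups give strictly less. The returned point therefore lies in a bump of group $t$, where $h^{(t')}$ vanishes for all $t'>t$.

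The stored natural example has zero loss by (iv). So all examples stored in iteration $t$ are fitted by every later $h^{(t')}$, which completes the induction.

**Step 5: the error.** If $(x,\xi)$ is good, then some center of the last group lies within distance $\delta$ of $x$. At this center, every $h^{(t)}$ is at least $0.9$. Such a center exists for a set of $x$ of probability at least $1-p\ge0.9$. Both bounds follow, since $0.9^2\ge0.8$. ∎

### B.2 Proof of Theorem 4.7

For the lower bound, apply Theorem 4.5 with $b=\delta/2$ and $I=\{1,\dots,T\}$. Then $G\delta=16\le K$.

For the upper bound, apply Corollary 4.4 with $G=K/\delta$, $\gamma=1/32$ and $\alpha=1/2$. For $d\ge6$, the error is at most $6/32+e^{-3}<1/4$. Here $T=O(m)\,e^{O(K^2d/m)}$ and $n=O(VT\log T)$, and the budget is at most $(m+2)nT$. This gives the displayed bound.

The last assertion follows from the two bounds, using only $d$ of the levels when $m>d$. ∎

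### B.3 Proof of Corollary 4.8

The iterations with $r_t\le\delta/4$ form an interval, as do those with $r_t>\delta/4$. One of the two has length at least $T/2$. The first uses no level in $(\delta/4,\delta/2)$, and the second uses none in $(\delta/8,\delta/4)$. Apply Theorem 4.5 to the longer interval, with $m=1$ and with $b=\delta/2$ or $b=\delta/4$, respectively. ∎

### B.4 Proof of Proposition 4.9

Let $P$ be a point mass at the origin. By comparing volumes, a maximal $(\delta/2)$-separated subset of $B_\delta$ has at least $2^d$ points. Order these points uniformly at random. Let $h^{(t)}$ be the sum of the cones $(1-4\|z-c\|/\delta)_+$ over the first $(10N)^{T-t}$ points $c$. The cones are positive on disjoint sets.

Consider the run in which the procedure is shown $h^{(1)},h^{(2)},\dots$. Conditionally on everything up to iteration $t<T$, each cone of $h^{(t)}$ remains in $h^{(t+1)}$ with probability $1/(10N)$. So each point stored in iteration $t$ has positive loss under $h^{(t+1)}$ with probability at most $1/(10N)$. By a union bound and nesting, every $h^{(t)}$ fits all earlier points with probability at least $0.9$.

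Fix an ordering for which this probability is at least $0.9$. Let the learner output $h^{(t)}$ when it fits the stored points, and $0$ otherwise. On the event above, all iterates have loss $1$ at the first point of the ordering. ∎

## Appendix C: Proof of Theorem 4.10

Write $\mathsf S_s\psi(x)=\mathbb E\,\psi(x+\sqrt s\,\zeta)$. If $0\le\psi\le A$, then $\mathsf S_s\psi$ has bounded derivatives of all orders. It is $A/\sqrt{2\pi s}$-Lipschitz, because its derivative in a unit direction $e$ is $\mathbb E[\psi(x+\sqrt s\,\zeta)\langle\zeta,e\rangle]/\sqrt s$. We use two known facts.

**Fact 1** (Bobkov and Ledoux 2000). Let $\nu$ be a Gaussian with covariance $\tau I$, conditioned on a convex body. Then $\operatorname{Var}_\nu\varphi\le\tau$ for every 1-Lipschitz $\varphi$. For every probability measure $\mu$ with a smooth positive density relative to $\nu$, the quadratic Wasserstein distance satisfies

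$$W_2^2(\mu,\nu)\le2\tau\,\mathrm{KL}(\mu\|\nu)\le\tau^2\,\mathbb E_\mu\left\|\nabla\log\tfrac{d\mu}{d\nu}\right\|^2.$$

**Fact 2** (relative de Bruijn identity; Verdú 2010). Let $q_s$ and $p_s$ be the densities of two distributions with finite second moments after convolution with $\mathcal N(0,sI)$. Then

$$\frac d{ds}\mathrm{KL}(q_s\|p_s)=-\frac12\,\mathbb E_{q_s}\|\nabla\log q_s-\nabla\log p_s\|^2.$$

The main step is a variance bound for a softened version of the attack.

**Lemma C.1.** *Let $f=\mathsf S_1\psi$ with $0\le\psi\le A$, and let $U\subseteq B_R$ be a convex body. For $\tau>0$, let $\mu_x$ be the probability measure on $U$ with density proportional to*

$$\exp\left(\frac{f(x+u)-\|u\|^2/2}{\tau}\right).$$

*There is a function $\Xi\ge0$ with $\mathbb E_{x\sim\mathcal N(0,I)}\,\Xi(x)\le4AR$ such that every 1-Lipschitz $\varphi$ satisfies $\operatorname{Var}_{\mu_x}\varphi\le2\tau(1+\Xi(x))$.*

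*Proof.* Define

$$v(x)=\mathbb E_{\mu_x}\nabla f(x+u),\qquad\Xi(x)=\frac1\tau\,\mathbb E_{\mu_x}\|\nabla f(x+u)-v(x)\|^2.$$

**Step 1: the variance.** Let $\nu$ be $\mathcal N(v(x),\tau I)$ conditioned on $U$. Then

$$\nabla_u\log\frac{d\mu_x}{d\nu}=\frac{\nabla f(x+u)-v(x)}{\tau}.$$

Fact 1 gives $W_2^2(\mu_x,\nu)\le\tau\Xi(x)$. Under an optimal coupling, the triangle inequality in $L^2$ gives

$$\sqrt{\operatorname{Var}_{\mu_x}\varphi}\le\sqrt{\operatorname{Var}_\nu\varphi}+W_2(\mu_x,\nu)\le\sqrt\tau+\sqrt{\tau\Xi(x)}.$$

Squaring proves the variance bound.

**Step 2: an identity for $\mathbb E\,\Xi$.** Let

$$F(x)=\tau\log\int_Ue^{(f(x+u)-\|u\|^2/2)/\tau}\,du.$$

Differentiation gives $\nabla F=v$ and $\Delta F=\mathbb E_{\mu_x}\Delta f(x+u)+\Xi$. Draw $x\sim\mathcal N(0,I)$ and $u\sim\mu_x$, and put $c=x+u$. Gaussian integration by parts gives $\mathbb E\,\Delta F(x)=\mathbb E\langle x,\nabla F(x)\rangle$. Hence

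$$\mathbb E\,\Xi=\mathbb E[\langle x,\nabla f(c)\rangle-\Delta f(c)]\le\mathbb E[\langle c,\nabla f(c)\rangle-\Delta f(c)]+\frac{AR}{\sqrt{2\pi}}.\tag{10}$$

**Step 3: using the smoothing.** For $s\in[\frac14,\frac12]$, write $f=\mathsf S_sf_s$, where $f_s=\mathsf S_{1-s}\psi$ is $A/\sqrt\pi$-Lipschitz. Let $z=c+\sqrt s\,\zeta$ have density $q_s$, and let $p_s$ be the density of $\mathcal N(0,(1+s)I)$. Integrating by parts first in $\zeta$ and then in $z$ gives

$$\begin{aligned}\mathbb E[\langle c,\nabla f(c)\rangle-\Delta f(c)]&=\mathbb E[\langle z,\nabla f_s(z)\rangle-(1+s)\Delta f_s(z)]\\&=(1+s)\,\mathbb E\langle\nabla f_s(z),\nabla\log q_s(z)-\nabla\log p_s(z)\rangle\\&\le\frac{3A}{2\sqrt\pi}\sqrt{\mathcal I_s},\end{aligned}\tag{11}$$

where $\mathcal I_s=\mathbb E_{q_s}\|\nabla\log q_s-\nabla\log p_s\|^2$.

The densities $q_s$ and $p_s$ are mixtures of $\mathcal N(x+u,sI)$ and $\mathcal N(x,sI)$ over the same pair $(x,u)$. Joint convexity of relative entropy gives $\mathrm{KL}(q_s\|p_s)\le R^2/(2s)$. By Fact 2,

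$$\int_{1/4}^{1/2}\mathcal I_s\,ds\le2\,\mathrm{KL}(q_{1/4}\|p_{1/4})\le4R^2.$$

So $\mathcal I_s\le16R^2$ for some $s$ in this interval. Using that $s$ in (11) and substituting into (10), we obtain

$$\mathbb E\,\Xi\le\left(\frac6{\sqrt\pi}+\frac1{\sqrt{2\pi}}\right)AR\le4AR.\qquad∎$$

**Proof of (4).** After rescaling, we may assume that $\sigma=1$, $\delta=R$ and $\beta=R^{1/3}T^{-2/3}$. Each $g_t$ is then $G$-Lipschitz with $G=1/\sqrt{2\pi}$. Condition on $(x_0,y)$, translate $x_0$ to the origin, and suppress $y$. For $\theta\in[0,1]$, put

$$f^\theta=\beta\Big(\sum_{s<t}g_s+\theta g_t\Big).$$

The attacks $u_{t-1}$ and $u_t$ maximize $f^\theta(x+u)-\|u\|^2/2$ at $\theta=0$ and $\theta=1$, respectively, where $u_0=0$.

These maximizers are unique for almost every $x$. Indeed, the maximum value $M(x)$ is Lipschitz, and hence differentiable almost everywhere. At a point of differentiability, every maximizer $u$ satisfies $\nabla f^\theta(x+u)=\nabla M(x)$. First-order optimality then forces $u$ to be the projection of $\nabla M(x)$ onto $U$.

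Let $\mu_x^\theta$ be the measure of Lemma C.1 for $f^\theta$, with $A=\beta T=(RT)^{1/3}$. For a bounded 1-Lipschitz $\varphi$, the Cauchy–Schwarz inequality and the lemma give

$$\left|\frac d{d\theta}\,\mathbb E_x\mathbb E_{\mu_x^\theta}\varphi(x+u)\right|=\frac\beta\tau\left|\mathbb E_x\operatorname{Cov}_{\mu_x^\theta}\big(\varphi(x+u),g_t(x+u)\big)\right|\le\beta G(2+8AR).$$

Integrate over $\theta$ and let $\tau\to0$. By uniqueness, $\mu_x^0$ and $\mu_x^1$ converge weakly to the point masses at $u_{t-1}(x)$ and $u_t(x)$ for almost every $x$. Apply dominated convergence and average over $(x_0,y)$. Since $AR\ge1$, this yields

$$W_1(P_{t-1},P_t)\le10\beta GAR=\frac{10}{\sqrt{2\pi}}R^{5/3}T^{-1/3}\le4R^{5/3}T^{-1/3}.$$

Undoing the rescaling multiplies distances by $\sigma$, which proves (4).

**Proof of (5).** We keep $\sigma=1$. For fixed $(x,y)$, let

$$M_t=\max_{u\in U}\Big\{\sum_{s\le t}g_s(x+u,y)-\frac{\|u\|^2}{2\beta}\Big\}.$$

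Then $M_0=0$ and $M_t\le M_{t-1}+g_t(x+u_t,y)$. Also, $T\max_{u\in U}\bar g_T(x+u,y)\le M_T+R^2/(2\beta)$. Taking expectations gives

$$\begin{aligned}\epsilon_P^{adv}(\bar h_T)&\le\frac1T\sum_{t=1}^T\epsilon_{P_t}(h_t)+\frac{R^2}{2\beta T}\\&\le\frac1T\sum_{t=1}^T\Big(\epsilon_{P_{t-1}}(h_t)+G\,W_1(P_{t-1},P_t)\Big)+\frac12R^{5/3}T^{-1/3}.\end{aligned}$$

Now (5) follows from (4), because $4/\sqrt{2\pi}+1/2<3$. The last assertion of the theorem follows because $\epsilon_{P_{t-1}}(h)\le\epsilon_P^{adv}(h)$ for every $h$. ∎
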